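# Entailment Checking in Quantitative Separation Logic by Distributivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batz et al. (ESOP 2022) reduce entailment in a one-bounded quantitative separation logic (QSL) to finitely many entailments in classical separation logic (SL). Their logic has arbitrary atoms, rational probabilities, both quantifiers, negation, separating conjunction, and magic wands with an atom on the left. We give a short equational proof of their theorem for this entire logic. One induction, based on distributive laws, rewrites each formula into maxima and minima of constants and SL predicates. The reduction can then be read off. Separately, we show that a careful order of rewriting improves the size bound on the SL formulae from $\mathcal O(|f|)\cdot 2^{\mathcal O(p^2)}$ to $\mathcal O(|f|\cdot 2^{p})$, where $p$ counts the convex sums, products and separating conjunctions in the input formula $f$.

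## 1 Introduction

*Separation logic* [10,13] describes the states of pointer programs by predicates on stacks and heaps. *Quantitative separation logic* [3] replaces these predicates by real-valued functions, so that it can express, for instance, the probability that a randomized program ends with a well-formed list. An entailment $f\models g$ then says that $f$ is at most $g$ in every state.

*The reduction theorem* of Batz, Fesefeldt, Jansen, Katoen, Keßler, Matheja and Noll [2, Theorem 5] makes SL solvers applicable to this problem. For formulae $f,g$ of the one-bounded logic recalled in Section 2, it states that

$$
f\models g\qquad\text{iff}\qquad \lceil\alpha\preceq f\rceil\models\lceil\alpha\preceq g\rceil\ \text{ for all }\alpha\in\mathsf{Val}[f].
$$

Here $\mathsf{Val}[f]$ is a computable finite set containing all values of $f$. The *threshold formula* $\lceil\alpha\preceq f\rceil$ is a computable SL formula that holds exactly where $f\ge\alpha$.

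The proof in [2] rests on three inductions over the eleven constructors of the logic. Two establish properties of $\mathsf{Val}[f]$. The third uses them to translate every threshold of every subformula. It enumerates pairs of possible values for sums and products, appeals to attainment of suprema and infima, and passes to the next larger possible value for negation.

*Our proof* is a single induction whose statement mentions neither thresholds nor value sets: every QSL formula can be built from constants and SL predicates by $\max$ and $\min$. Such an expression has both a disjunctive and a conjunctive normal form. Each constructor that is not already a lattice operation distributes over one of the two forms. It therefore suffices to evaluate the constructor on *two-valued* arguments, which takes one line.

**Contributions.**

- We prove the reduction theorem for the whole logic of [2], using no result from that paper. Finiteness of the value set and definability of thresholds are both immediate from the normal form.
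- We refine the rewriting to obtain threshold formulae of size at most $3|f|\,2^{p}$. The bound in [2, Theorem 7] is $3|f|\,2^{(p+1)^2}$. The refinement needs the same SL connectives as [2]. The proof of the reduction theorem does not depend on it.

**Outline.** Section 2 fixes the logics. Section 3 contains the complete proof of the reduction theorem. Sections 4 and 5 treat formula size and fragments, with details in the appendix. Section 6 reviews related work, and Section 7 closes with a comparison of the two proofs.

## 2 (Quantitative) Separation Logic

We use the setting of [2], with lighter notation.

### 2.1 Program States

Fix countably infinite sets of variables and values, an infinite set of locations among the values, and a record length $k\ge1$. A *stack* $s$ maps variables to values. A *heap* $h$ maps finitely many locations to $k$-tuples of values. A *state* is a pair $\sigma=(s,h)$. We write $h\perp h'$ if two heaps have disjoint domains, and in that case $h\uplus h'$ denotes their union.

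### 2.2 Separation Logic

Let $\mathfrak A$ be a countable set of *atoms*, each denoting an arbitrary set of states.

**Definition 1.** With $\vartheta\in\mathfrak A$, the formulae of $\mathsf{SL}[\mathfrak A]$ are

$$
\varphi\ ::=\ \vartheta\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\exists x\colon\varphi\mid\forall x\colon\varphi\mid\varphi\star\varphi\mid\varphi\mathbin{-\!\!\star}\varphi .
$$

The first-order connectives have their usual meaning. A state $(s,h)$ satisfies $\varphi\star\psi$ if $h=h_1\uplus h_2$ for some heaps with $(s,h_1)\models\varphi$ and $(s,h_2)\models\psi$. It satisfies $\varphi\mathbin{-\!\!\star}\psi$ if $(s,h\uplus h')\models\psi$ whenever $h'\perp h$ and $(s,h')\models\varphi$. We write $\varphi\models\psi$ if every model of $\varphi$ satisfies $\psi$. As in [2], the formula $\mathsf{true}$ is available, and we let $\mathsf{false}$ abbreviate $\neg\mathsf{true}$.

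### 2.3 Quantitative Separation Logic

Let $\mathbb P=[0,1]\cap\mathbb Q$. An *expectation* is a function from states to $[0,1]$. The *bracket* $[\varphi]$ is the indicator function of an SL formula $\varphi$. We write $\sqcup$ for maximum, $\sqcap$ for minimum, and $X\oplus_qY$ for the convex sum $qX+(1-q)Y$.

**Definition 2.** Let $q\in\mathbb P$ and $\vartheta,\pi\in\mathfrak A$, where $\pi$ does not depend on the heap. The formulae of $\mathsf{QSL}[\mathfrak A]$ are

$$
\begin{aligned}
f\ ::=\ \ &[\vartheta]\ \mid\ [\pi]\cdot f+[\neg\pi]\cdot f\ \mid\ f\sqcup f\ \mid\ f\sqcap f\\
\mid\ \ &f\cdot f\ \mid\ f\oplus_qf\ \mid\ 1-f\ \mid\ f\star f\ \mid\ \sup\nolimits_xf\ \mid\ \inf\nolimits_xf\ \mid\ [\vartheta]\mathbin{-\!\!\star}f .
\end{aligned}
$$

The second constructor is called *Boolean choice*. The last four act on expectations as follows, with $\inf\emptyset=1$. All others act pointwise.

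$$
\begin{aligned}
(X\star Y)(s,h)&=\sup\{X(s,h_1)\cdot Y(s,h_2)\mid h=h_1\uplus h_2\},\\
(\sup\nolimits_xX)(s,h)&=\sup\{X(s[x:=v],h)\mid v\text{ a value}\},\\
(\inf\nolimits_xX)(s,h)&=\inf\{X(s[x:=v],h)\mid v\text{ a value}\},\\
([\vartheta]\mathbin{-\!\!\star}X)(s,h)&=\inf\{X(s,h\uplus h')\mid h'\perp h,\ (s,h')\models\vartheta\}.
\end{aligned}
$$

In [2], the first three are written with $\max$ and $\min$. The two readings agree, because formulae turn out to take finitely many values (Theorem 2).

We identify a formula with the expectation it denotes, so equations between formulae are semantic. We write $f\models g$ if $f(\sigma)\le g(\sigma)$ for every state $\sigma$.

## 3 Quantitative Entailment Checking

### 3.1 Idea and Key Observations

In classical logic, one moves $\exists$ through a disjunctive normal form and $\forall$ through a conjunctive one. The same works for expectations.

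*Example 1.* For atoms $\varphi,\psi$, let $u=\frac13[\varphi]+\frac23[\psi]$. The four combinations of truth values show that

$$
u\ =\ \tfrac13[\varphi]\sqcup\tfrac23[\psi]\sqcup[\varphi\wedge\psi]
\ =\ [\varphi\vee\psi]\sqcap\big(\tfrac13\sqcup[\psi]\big)\sqcap\big(\tfrac23\sqcup[\varphi\wedge\psi]\big).
$$

A supremum passes through the first form, and an infimum through the second:

$$
\begin{aligned}
\sup\nolimits_xu&=\tfrac13[\exists x\colon\varphi]\sqcup\tfrac23[\exists x\colon\psi]\sqcup[\exists x\colon\varphi\wedge\psi],\\
\inf\nolimits_xu&=[\forall x\colon\varphi\vee\psi]\sqcap\big(\tfrac13\sqcup[\forall x\colon\psi]\big)\sqcap\big(\tfrac23\sqcup[\forall x\colon\varphi\wedge\psi]\big).
\end{aligned}
$$

Both results again consist of constants, brackets, $\sqcup$ and $\sqcap$. △

Two observations turn this example into a proof. Both normal forms are always available (Lemma 1), and each constructor in the second line of Definition 2 passes through one of them (Lemma 2).

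### 3.2 Rewriting QSL Formulae into Lattice Terms

**Definition 3.** With $\alpha\in\mathbb P$ and $\varphi\in\mathsf{SL}[\mathfrak A]$, *lattice terms* are given by

$$
t\ ::=\ \alpha\mid[\varphi]\mid t\sqcup t\mid t\sqcap t .
$$

A *max-form* is a finite nonempty maximum of *monomials* $\alpha[\varphi]=\alpha\sqcap[\varphi]$. A *min-form* is a finite nonempty minimum of *clauses* $\alpha\sqcup[\varphi]$.

**Lemma 1.** *Every lattice term can be effectively rewritten as a max-form, and also as a min-form.*

*Proof.* Distribute $\sqcap$ over $\sqcup$ to get a maximum of minima of constants and brackets. In each minimum, keep the least constant and merge the brackets by $[\varphi]\sqcap[\psi]=[\varphi\wedge\psi]$. Supply $1$ if there is no constant and $[\mathsf{true}]$ if there is no bracket. The min-form is obtained dually, with $\vee$, $0$ and $[\mathsf{false}]$. ∎

**Lemma 2.** *On expectations, the operations $\cdot$, $\oplus_q$, $\star$ and $\sup_x$ distribute over $\sqcup$ in each argument. The operation $X\mapsto1-X$ turns $\sqcup$ into $\sqcap$. The operations $\inf_x$ and $X\mapsto[\vartheta]\mathbin{-\!\!\star}X$ distribute over $\sqcap$. Moreover, for $\alpha,\beta\in\mathbb P$, with $a=q\alpha$ and $b=(1-q)\beta$,*

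$$
\begin{aligned}
\alpha[\varphi]\cdot\beta[\psi]&=\alpha\beta\,[\varphi\wedge\psi],&&(1)\\
\alpha[\varphi]\oplus_q\beta[\psi]&=a[\varphi]\sqcup b[\psi]\sqcup(a+b)[\varphi\wedge\psi],\quad&&(2)\\
1-\alpha[\varphi]&=(1-\alpha)\sqcup[\neg\varphi],&&(3)\\
\alpha[\varphi]\star\beta[\psi]&=\alpha\beta\,[\varphi\star\psi],&&(4)\\
\sup\nolimits_x\alpha[\varphi]&=\alpha\,[\exists x\colon\varphi],&&(5)\\
\inf\nolimits_x(\alpha\sqcup[\varphi])&=\alpha\sqcup[\forall x\colon\varphi],&&(6)\\
[\vartheta]\mathbin{-\!\!\star}(\alpha\sqcup[\varphi])&=\alpha\sqcup[\vartheta\mathbin{-\!\!\star}\varphi].&&(7)
\end{aligned}
$$

*Proof.* On $[0,1]$, products and convex sums are monotone in each argument, so they preserve binary maxima. The map $r\mapsto1-r$ reverses the order. Suprema commute with binary maxima, and infima with binary minima. These facts give the distributive laws.

For (1)–(3), substitute $0$ and $1$ for $[\varphi]$ and $[\psi]$.

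For the other identities, fix a state. In (4), a heap splitting contributes $\alpha\beta$ to the supremum if it witnesses $\varphi\star\psi$, and $0$ otherwise. In (5), a value contributes $\alpha$ if it witnesses $\exists x\colon\varphi$, and $0$ otherwise.

In (6) and (7), each state over which the infimum ranges contributes $\alpha$ if it violates $\varphi$, and $1$ otherwise. So the infimum is $\alpha$ if there is a violation and $1$ if there is none. This includes the case of an empty range. ∎

**Theorem 1.** *Every $f\in\mathsf{QSL}[\mathfrak A]$ can be effectively rewritten as a lattice term.*

*Proof.* By induction on $f$, we may assume that the immediate subformulae are lattice terms. Atoms, $\sqcup$ and $\sqcap$ then need no work. A Boolean choice between $g$ and $u$ equals $([\pi]\sqcap g)\sqcup([\neg\pi]\sqcap u)$.

In the remaining cases, apply Lemma 1 to the arguments, taking a min-form for $\inf_x$ and the wand, and max-forms otherwise. Distribute the constructor by Lemma 2 and apply its identity among (1)–(7). The result is a lattice term. ∎

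### 3.3 Reading Off the SL Entailments

Use Theorem 1 and Lemma 1 to compute a max-form $f=\bigsqcup_i\alpha_i[\varphi_i]$, and include in it the monomial $0[\mathsf{true}]$. For $\alpha\in\mathbb P$, put

$$
W[f]=\{\alpha_i\}_i
\qquad\text{and}\qquad
\lceil\alpha\preceq f\rceil=\bigvee_{i\,:\,\alpha_i\ge\alpha}\varphi_i ,
$$

where the empty disjunction is $\mathsf{false}$. We arrive at the reduction theorem.

**Theorem 2.** *Let $f,g\in\mathsf{QSL}[\mathfrak A]$. The finite set $W[f]\subseteq\mathbb P$ and the $\mathsf{SL}[\mathfrak A]$ formulae $\lceil\alpha\preceq f\rceil$ are computable, and they have the following properties.*

1. *Every value of $f$ lies in $W[f]$.*
2. *For all states $\sigma$ and all $\alpha\in\mathbb P$, we have $\sigma\models\lceil\alpha\preceq f\rceil$ iff $\alpha\le f(\sigma)$.*
3. *For every set $V$ with $W[f]\subseteq V\subseteq\mathbb P$,*

$$
f\models g\qquad\text{iff}\qquad\lceil\alpha\preceq f\rceil\models\lceil\alpha\preceq g\rceil\ \text{ for all }\alpha\in V .
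$$

*Proof.* The number $f(\sigma)$ is the largest element of the finite nonempty set $\{\alpha_i\mid\sigma\models\varphi_i\}$. This gives items 1 and 2. By item 2, the right-hand side of item 3 says that $\alpha\le f(\sigma)$ implies $\alpha\le g(\sigma)$, for all $\sigma$ and all $\alpha\in V$. This holds if $f\models g$. For the converse, take $\alpha=f(\sigma)$, which lies in $V$ by item 1. ∎

The reduction is now proved. To match the wording of [2, Theorem 5], we check that $V$ may be the set $\mathsf{Val}[f]$ used there. That set is defined as follows:

- An atom has the set $\{0,1\}$, and Boolean choice takes the union.
- Quantifiers and wands leave the set unchanged.
- The other constructors act elementwise on the sets of their arguments, with $\star$ read as multiplication.

**Corollary 1.** *We have $W[f]\subseteq\mathsf{Val}[f]$. Hence Theorem 2 holds with $V=\mathsf{Val}[f]$.*

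*Proof.* Every rule for $\mathsf{Val}$ keeps $0$ and $1$ in the set. In particular, the rules for $\sqcup$ and $\sqcap$ yield unions. Now follow the constants through the rewriting. Passing to a normal form adds only $0$ and $1$. The new constants in (1)–(7) are $\alpha\beta$, $\alpha\oplus_q0$, $0\oplus_q\beta$, $\alpha\oplus_q\beta$ and $1-\alpha$. Each is produced by the $\mathsf{Val}$ rule of the constructor concerned. ∎

## 4 Complexity

Multiplying out at every step, as Lemma 1 does, can produce very large formulae. We can avoid this by keeping the normal forms sorted.

We measure size as in [2]. Atoms have a given size of at least $1$, and $\mathsf{true}$ has size $1$. Each SL connective and each QSL constructor adds $1$, with three exceptions: $[\vartheta]$ has size $|\vartheta|$, a Boolean choice adds $1+|\pi|+|\neg\pi|$, and a QSL wand adds $1+|\vartheta|$. Let $|f|_p$ be the number of occurrences of the constructors $\cdot$, $\oplus_q$ and $\star$ in $f$.

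Suppose that $0=\beta_0<\dots<\beta_n=1$ and $\varphi_n\models\dots\models\varphi_1$. Then

$$
\bigsqcup_{i=1}^n\beta_i[\varphi_i]\ =\ \big(\beta_0\sqcup[\varphi_1]\big)\sqcap\dots\sqcap\big(\beta_{n-1}\sqcup[\varphi_n]\big),\tag{8}
$$

because both sides equal $\beta_m$ in a state that satisfies exactly $\varphi_1,\dots,\varphi_m$, for $0\le m\le n$. So switching between sorted normal forms leaves the SL formulae untouched. When two sorted forms are combined, each monomial of one needs at most one partner in the other to reach a given threshold. This leads to the following bounds.

**Theorem 3.** *For every $f\in\mathsf{QSL}[\mathfrak A]$, we have $|\mathsf{Val}[f]|\le2^{|f|_p+1}$. For every $\alpha\in\mathbb P$, one can compute an $\mathsf{SL}[\mathfrak A]$ formula equivalent to $\lceil\alpha\preceq f\rceil$ of size at most $3\,|f|\cdot2^{|f|_p}$.*

*Proof.* See Appendix A. ∎

The first bound, which limits the number of SL entailments, is that of [2, Theorem 6]. The second replaces the exponent $(|f|_p+1)^2$ of [2, Theorem 7] by $|f|_p$.

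## 5 Application: Decidable Fragments

Decision procedures usually accept only some SL connectives. Table 1 lists the connectives used by the construction behind Theorem 3. They are the same as in [2, Table 7].

**Table 1.** What the target fragment must provide.

| QSL constructor | SL formulae and connectives |
|---|---|
| $[\vartheta]$ | $\vartheta$, $\mathsf{true}$ |
| Boolean choice on $\pi$ | $\pi$, $\neg\pi$, $\wedge$, $\vee$ |
| $\oplus_q$ or $\cdot$ | $\wedge$, $\vee$ |
| $\star$ | $\star$, $\vee$ |
| $1-f$ | $\neg$, $\mathsf{true}$ |
| $\sqcup$, $\sqcap$, $\sup_x$, $\inf_x$ | $\vee$, $\wedge$, $\exists$, $\forall$, respectively |
| $[\vartheta]\mathbin{-\!\!\star}f$ | $\vartheta\mathbin{-\!\!\star}(\cdot)$ |

**Corollary 2.** *For $i=1,2$, let $\mathsf Q_i\subseteq\mathsf{QSL}[\mathfrak A]$ and $\mathsf S_i\subseteq\mathsf{SL}[\mathfrak A]$. Suppose that $\mathsf S_i$ contains the formulae, and is closed under the connectives, that Table 1 lists for the constructors occurring in $\mathsf Q_i$. If $\varphi\models\psi$ is decidable for $\varphi\in\mathsf S_1$ and $\psi\in\mathsf S_2$, then $f\models g$ is decidable for $f\in\mathsf Q_1$ and $g\in\mathsf Q_2$.*

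*Proof.* Each step in Appendix A uses only $\mathsf{true}$ and the entries in its row of Table 1. The threshold formulae of $f$ therefore lie in $\mathsf S_1$, and those of $g$ lie in $\mathsf S_2$. Apply Theorem 2. ∎

This is the form in which the reduction enters the decidability result for quantitative symbolic heaps in [2, Section 6.1].

## 6 Related Work

*The original reduction.* The statement of Theorem 2, the notion of a threshold formula for QSL, and the step from items 1 and 2 to item 3 are due to Batz et al. [2]. Their Theorems 3 and 4 imply that max-forms exist, as a comment in their arXiv source observes. We obtain the normal form first and derive those theorems from it. Algebraic laws of the quantitative connectives, including distributivity of $\star$ over maxima and agreement with SL on brackets, go back to [3].

*Normal forms.* Moving quantifiers through alternating normal forms is a classical technique, found in Behmann's work on monadic logic [5]. Lemma 1 is the standard normalization of lattice polynomials with constants [12]. Lattices generated by a Boolean algebra and a finite chain, and sorted representations such as (8), belong to the theory of Post algebras and Traczyk's $P_0$-lattices; see Epstein and Horn [9]. Step functions with definable pieces are also a standard tool in weighted logics [8].

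*Quantitative assertions.* Normal forms with disjoint guards are used for heap-free expectations in [11]. Batz, Katoen and Orhan [4, Theorem 3.4] split a supremum quantifier into a maximum, and an infimum quantifier into a minimum, over such guards. That step is close to our treatment of quantifiers. Making guards disjoint introduces negations, which our overlapping guards avoid. The entailment solver of Ascari and D'Osualdo [1] concerns a different logic, in which separation means probabilistic independence.

*Fuzzy description logics.* Reductions of many-valued logics to classical ones by thresholds are well established in this area [14,6,7]. Restricting a disjunction to minimal pairs of thresholds, as we do in Appendix A, is familiar from such reductions.

## 7 Discussion and Conclusion

The reduction from QSL to SL follows from distributivity and seven identities on two-valued functions. The proof of Theorem 2 needs no prior knowledge of the values a formula can take. It therefore has no separate finiteness induction, no attainment argument and no successor construction for negation. The sets $\mathsf{Val}[f]$ serve only for comparison with [2] and for the refined construction of Theorem 3. We make no claim that its size bound is optimal.

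## Appendix A. Proof of Theorem 3

We argue by induction on $f$. Write $g$ and, if present, $u$ for its immediate subformulae, and let $c=|g|_p$ and $d=|u|_p$.

**Number of values.** An atom has two values, and unary constructors preserve the cardinality. The constructors $\cdot$, $\oplus_q$ and $\star$ give at most $2^{c+1}2^{d+1}=2^{|f|_p+1}$ values. The remaining constructors take the union of two sets that share $0$ and $1$. This union has at most $2^{c+1}+2^{d+1}-2\le2^{c+d+1}$ elements, since $(2^c-1)(2^d-1)\ge0$.

**Construction.** Let $\mathsf{Val}[g]=\{0=\beta_0<\dots<\beta_n=1\}$. A *ladder* for $g$ is a sequence $(\varphi_1,\dots,\varphi_n)$ of SL formulae such that $\varphi_i$ holds exactly where $g\ge\beta_i$. All values of $g$ lie in $\mathsf{Val}[g]$ by Corollary 1. So a sequence is a ladder if and only if $\varphi_n\models\dots\models\varphi_1$ and $g$ equals the two sides of (8).

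Put $\varphi_0=\mathsf{true}$. For $\alpha\in\mathbb P$, let $g_\alpha=\varphi_i$ for the least $i$ with $\beta_i\ge\alpha$. Then $g_\alpha$ is equivalent to $\lceil\alpha\preceq g\rceil$. It thus suffices to construct ladders with small entries.

*Atoms.* The sequence $(\vartheta)$ is a ladder for $[\vartheta]$.

*Unary constructors.* Apply Lemma 2 to the left side of (8) for $\sup_xg$ and $1-g$, and to the right side for $\inf_xg$ and $[\vartheta]\mathbin{-\!\!\star}g$. Each result has the shape of one side of (8) over $\mathsf{Val}[f]$. The respective sequences of formulae are

$$
(\exists x\colon\varphi_i)_i,\qquad(\neg\varphi_n,\dots,\neg\varphi_1),\qquad(\forall x\colon\varphi_i)_i,\qquad(\vartheta\mathbin{-\!\!\star}\varphi_i)_i .
$$

In each sequence, later entries entail earlier ones. Hence these are ladders.

*Boolean choice, $\sqcup$ and $\sqcap$.* As the entry for a positive $\alpha\in\mathsf{Val}[f]$, take respectively

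$$
(\pi\wedge g_\alpha)\vee(\neg\pi\wedge u_\alpha),\qquad g_\alpha\vee u_\alpha,\qquad g_\alpha\wedge u_\alpha .
$$

*The constructors $\cdot$, $\oplus_q$ and $\star$.* Let $(\circ,\odot)$ be $(\cdot,\wedge)$, $(\oplus_q,\wedge)$ and $(\cdot,\star)$, respectively. Let $(\psi_1,\dots,\psi_m)$ be the ladder for $u$ over $\mathsf{Val}[u]=\{0=\gamma_0<\dots<\gamma_m=1\}$, and put $\psi_0=\mathsf{true}$. Lemma 2 gives

$$
f=\bigsqcup_{0\le i\le n,\ 0\le j\le m}(\beta_i\circ\gamma_j)\,[\varphi_i\odot\psi_j].
$$

For $\oplus_q$, the three monomials of (2) appear here with the indices $(i,0)$, $(0,j)$ and $(i,j)$.

For a positive $\alpha\in\mathsf{Val}[f]$, the condition $f\ge\alpha$ is therefore expressed by the disjunction of all $\varphi_i\odot\psi_j$ with $\beta_i\circ\gamma_j\ge\alpha$. This disjunction is nonempty, since the pair $(n,m)$ qualifies. Up to this point, the sorted forms have in substance reproduced the rules of [2, Table 6].

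We now prune the disjunction. Assume $c\le d$; otherwise exchange the roles of $g$ and $u$. For each $i$, keep only the least qualifying $j$, if there is one. Every dropped disjunct entails a kept one, because $\psi_{j'}\models\psi_j$ for $j'\ge j$ and $\odot$ is monotone. At most $n+1\le2^{c+1}$ disjuncts remain. Their disjunction is the entry for $\alpha$.

**Size.** We show that all entries for $f$ have size at most $3|f|\,2^{|f|_p}$. The bound holds for atoms and for $\mathsf{true}$. For $\cdot$, $\oplus_q$ and $\star$, with $c\le d$, an entry has size at most

$$
2^{c+1}\big(3|g|\,2^c+3|u|\,2^d+2\big)\ \le\ 3\,(|g|+|u|+1)\,2^{c+d+1}\ =\ 3|f|\,2^{|f|_p}.
$$

For any other constructor, let $e$ be the amount it adds to the size of the QSL formula. An entry for $f$ contains one entry for each immediate subformula, plus material of size at most $3e$. No subformula has a larger $|\cdot|_p$ than $f$. The entry therefore has size at most

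$$
3(|f|-e)\,2^{|f|_p}+3e\ \le\ 3|f|\,2^{|f|_p}. \qquad\blacksquare
$$
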